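# Better Together in Any Noise: A Distribution-Free Threshold for Recovering Shared Signals from Undersampled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal shared by two high-dimensional variables can be recovered from their joint statistics when it is invisible in either one alone. The known sharp thresholds for this effect assume specific noise models. We prove a threshold that needs no noise model, only conditional exchangeability of the samples and bounds on matrix norms. Each variable is summarized by an arbitrary normalized similarity matrix between samples. If the two matrices carry the latent signal with strengths $\alpha$ and $\beta$, then a polynomial-time cross-covariance method recovers it whenever $|\alpha\beta|>1$. The data may be non-Gaussian, nonlinear in the latent variable, and dependent across features. The constant 1 cannot be lowered. For the additive spike model of Swain, Ridout, and Nemenman, the criterion gives the exact limit of all estimators. This limit is an ellipse, which the self, joint, and cross covariance thresholds each touch in at most one point.

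## I. Introduction

Many datasets consist of two high-dimensional measurements, $X$ and $Y$, made on the same $T$ samples, with $T$ no larger than the number of features. A basic task is to find a weak signal that the two have in common. Random matrix theory gives sharp answers in the *latent feature model*,

$$
\mathbf X=\mathbf R_X+a\,u v_x^\top,\qquad \mathbf Y=\mathbf R_Y+b\,u v_y^\top. \tag{1}
$$

Here $\mathbf R_X$ and $\mathbf R_Y$ are standard Gaussian matrices of sizes $T\times N_X$ and $T\times N_Y$. The vector $u$ holds $T$ standard Gaussian latent values, and $v_x,v_y$ are the signal directions. The ratios $q_X=N_X/T$ and $q_Y=N_Y/T$ are fixed as $T\to\infty$. Principal component analysis of $\mathbf X$ alone finds the signal only above the Baik–Ben Arous–Péché (BBP) transition, $a^4>q_X$ [1, 2].

Swain, Ridout, and Nemenman [3] compared the self covariances, the cross covariance, and the joint covariance of $Z=(X,Y)$. They worked mainly in the *additive spike model*,

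$$
\mathbf C_Z=\tfrac1T\mathbf R_Z^\top\mathbf R_Z+zz^\top,\qquad \mathbf R_Z=(\mathbf R_X,\mathbf R_Y),\quad z=(av_x,bv_y). \tag{2}
$$

They found that the joint and cross covariances reveal the shared signal earlier than the self covariances, and that neither dominates the other. They asked whether better methods exist and whether the advantage survives in nonlinear settings.

Model (1) is now well understood. Mergny and Zdeborová solved its cross covariance [4], and Keup and Zdeborová derived its Bayes-optimal threshold [5]. Baharav *et al.* showed that a weighted joint covariance succeeds when $a^4/q_X+b^4/q_Y>1$, for noise with independent, identically distributed entries [6]. For partially correlated latent variables and Gaussian noise, Li reached the optimal threshold by counting cycles [7]. Du, Hu, and Lepsveridze reached it with a spectral method and proved a matching lower bound [8]. Related results cover several spiked Wigner matrices [9], a random graph paired with Gaussian features [10], and a single matrix with rotationally invariant noise [11, 12]. Each of these analyses starts from a particular noise ensemble.

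Here we remove the noise model. We compute any similarity matrix $A$ between samples from $X$, and any similarity matrix $B$ from $Y$. We delete the diagonals and scale the rows to unit mean square norm. If the latent signal then appears in the two matrices with strengths $\alpha$ and $\beta$, we show that it can be recovered whenever

$$
|\alpha\beta|>1. \tag{3}
$$

Suitable choices of $A$ and $B$ reproduce the optimal thresholds of Refs. [6–8] and give the optimal threshold of model (2). To our knowledge, no distribution-free criterion with the sharp constant was previously available.

Several ingredients come from earlier work. Amplifying a weak signal along long walks is standard in community detection [10, 13] and underlies Ref. [7]. That the noise in a nonsymmetric matrix grows at a rate set by mean squares, rather than by operator norms, is familiar from free probability [14] and sparse matrix completion [15]. Our moment expansion follows the method of Au *et al.* for permutation-invariant matrices [16] and uses an inequality of Mingo and Speicher [17]. The last stage of the estimator is a form of regularized kernel canonical correlation analysis [18].

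## II. Models

We condition on the latent values and divide the samples into $K$ *cells* according to these values. For a discrete latent variable, the cells are its level sets. For a continuous one, they are narrow bins. The estimator does not know the cells.

Let $P$ be the orthogonal projection onto vectors that are constant on cells. Throughout, "whp" means with probability tending to one, $\circ$ is the entrywise product, and

$$
k=\lceil(\log\log T)^2\rceil,\qquad \eta=1/\log T.
$$

We call a quantity *negligible* if its norm is at most $e^{-(\log T)^c}$ for some $c>0$, and write $\simeq$ for equality up to such a term. A negligible quantity remains negligible after multiplication by $(\log T)^{O(k)}$.

The data enter through two random $T\times T$ matrices $A$ and $B$, which we call *kernels*. We make three assumptions.

**(A1) Exchangeability.** Every cell has at least $Te^{-\sqrt{\log T}}$ samples. For each permutation matrix $\Pi$ that preserves every cell, $(A,\Pi B\Pi^\top)$ has the same law as $(A,B)$.

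**(A2) Normalization.** The kernels are symmetric with zero diagonal. Whp their operator norms are $(\log T)^{O(1)}$, and their squared row norms average to at most $1+o(1)$ in every cell.

**(A3) Signal.** There are unit vectors $\phi,\psi$, constant on cells and with zero sum, such that $\phi\cdot\psi\to\rho\ne0$ and, whp,

$$
PA\psi\simeq\alpha_T\phi,\qquad PB\phi\simeq\beta_T\psi,
$$

$$
\|A\psi\|^2\le\alpha^2+\kappa_X+o(1),\qquad \|B\phi\|^2\le\beta^2+\kappa_Y+o(1).
$$

Here $\alpha_T\to\alpha$ and $\beta_T\to\beta$ in probability, and $\kappa_X,\kappa_Y$ are constants.

It suffices that the observed kernels be negligibly close, in operator norm, to matrices with these properties. This allowance accommodates continuous latent variables.

The symmetry in (A1) holds if $X$ and $Y$ are independent given the latent values and $B$ treats samples with equal latent values symmetrically. Nothing is assumed about dependence within either variable, and an entry of $A$ may depend on all of $\mathbf X$.

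The vectors $\phi$ and $\psi$ are the features of the latent variable seen by the two kernels, and they may be nonlinear. For a binary latent variable, the alignment in (A3) is automatic once the kernels are centered, because the cell-constant vectors with zero sum form a line. Then $\phi=\psi$, $\alpha_T=\phi^\top A\phi$, and $\beta_T=\phi^\top B\phi$.

We say that a random quantity $m\ge0$ is *nonvanishing* if $\lim_{t\downarrow0}\limsup_T\Pr(m<t)=0$.

## III. Results

### A. Randomly paired matrices

We first state two estimates, which are proved in Appendices A and B. Fix a partition of the samples into groups, each of size at least a constant times $Te^{-\sqrt{\log T}}$. Let $Q$ project onto group-constant vectors, and let $\Pi$ be a uniformly random permutation that preserves every group.

A matrix has *type $X$* if it is deterministic, and *type $Y$* if it equals $\Pi W\Pi^\top$ with $W$ deterministic. For either type, the block average $\overline W=QWQ$ is deterministic.

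**Lemma 1.** *Let $W_1,\dots,W_m$, with $m\le4k$, alternate in type and have zero diagonals and norms $(\log T)^{O(1)}$. Put $M=W_m\cdots W_1$, and let $\xi,\zeta$ be group-constant unit vectors. The following hold up to errors $T^{-1/2+o(1)}$.*

*(a)* $\mathbb E\big(\zeta^\top M\xi-\zeta^\top\overline W_m\cdots\overline W_1\xi\big)^2=0$.

*(b) $\mathbb E\,\xi^\top M^\top\Delta M\xi=0$ for every diagonal $\Delta$ that has norm $(\log T)^{O(1)}$, has the type opposite to $W_m$, and sums to zero on each group.*

*(c) For each group $g$, with indicator vector $\mathbf 1_g$,*

$$
\frac1T\,\mathbb E\sum_{t\in g}(MM^\top)_{tt}=\frac1T\,\mathbf 1_g^\top\,\overline{W_m\circ W_m}\cdots\overline{W_1\circ W_1}\,\mathbf 1.
$$

Thus the signal in an alternating product is propagated by block means, and the noise by block mean squares.

**Lemma 2.** *Let $U,V$ be deterministic $T\times T$ matrices with operator norms at most 1 and row norms at most $\ell\le1$. Then*

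$$
\Pr\big(\|U^\top(\Pi-Q)V\|\ge s\big)\le3T e^{-s/(8\ell)}.
$$

### B. Cross covariance of alternating features

Fix $0<p<1$. The estimator has four steps.

1. Assign each sample independently to a training set with probability $p$, and hold out the rest. Let $D$ be the diagonal indicator matrix of the training set.
2. Form the feature matrices
$$
F_X=(I-D)(ADBD)^k,\qquad F_Y=(I-D)(BDAD)^k.
$$
3. For each feature matrix, compute $U^0=F(I+F^\top F)^{-1/2}$. Shrink every row of norm above $\eta^3$ to that norm, and then subtract the mean held-out row from the held-out rows. Call the results $U_X$ and $U_Y$.
4. Form the cross covariance $C=U_X^\top U_Y$, and call its singular values above $\eta$ *outliers*. Each outlier, with singular vectors $l$ and $r$, gives scores $\hat x=U_Xl$ and $\hat y=U_Yr$. Let $E_X$ and $E_Y$ be the spans of these scores.

This takes $O(k)$ matrix multiplications and three singular value decompositions. Note that $\|U_X\|,\|U_Y\|\le1$.

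From now on, the groups are the training and held-out parts of the cells. The held-out signals are $\phi_H=(I-D)\phi/\sqrt{1-p}$ and $\psi_H=(I-D)\psi/\sqrt{1-p}$. We measure how well each variable's scores predict the feature seen by the other variable:

$$
m_X=\|\mathrm{Proj}_{E_X}\psi_H\|^2,\qquad m_Y=\|\mathrm{Proj}_{E_Y}\phi_H\|^2.
$$

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Whp, $\|C-U_X^\top QU_Y\|\le\eta$. Consequently there are at most $K-1$ outliers, and the scores of an outlier $s$ satisfy $\hat x^\top Q\hat y\ge s-\eta$.*

*(ii) Assume also (A3) and $|\alpha\beta|>1$, and choose $p$ with $p^2|\alpha\beta|>1$. Then $\|C\|$, $m_X$, and $m_Y$ are nonvanishing. Moreover,*

$$
\liminf\mathbb E\,m_X\ge\frac{\rho^2}{1+w_X},\qquad \liminf\mathbb E\,m_Y\ge\frac{\rho^2}{1+w_Y}, \tag{4}
$$

*where $w_X,w_Y>0$ solve*

$$
p\alpha^2w_X=w_Y+1-p+p\kappa_X,\qquad p\beta^2w_Y=w_X+1-p+p\kappa_Y. \tag{5}
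$$

Part (i) says that any correlation the method reports is carried by the latent variable. Independent exchangeable variables correspond to $K=1$ and produce no outlier. For a binary latent variable above the threshold, there is whp exactly one outlier, and both of its scores overlap with the latent labels.

*Proof.* We first take the kernels to satisfy the assumptions exactly.

*Part (i).* By (A1), we may permute the held-out indices of $B$ uniformly within cells. This leaves $U_X$ unchanged and permutes the rows of $U_Y$. Centering does not affect $U_X^\top(I-Q)U_Y$. Lemma 2 with $\ell=\eta^3$ therefore gives, whp,

$$
\|U_X^\top(I-Q)U_Y\|\le\eta/2. \tag{6}
$$

The columns of $QU_Y$ vanish on the training set, are constant on the $K$ held-out groups, and sum to zero. Hence $QU_Y$ has rank at most $K-1$, and (i) follows.

*The split preserves block averages.* For (ii), condition on kernels that obey the bounds in (A2) and (A3). Let $W$ be one of $A$, $B$, $A\circ A$, $B\circ B$, and recall that $\|A\circ A\|\le\|A\|^2$. For normalized cell indicators $\zeta,\xi$, the variable $\zeta^\top DWD\xi$ has mean $p^2\zeta^\top W\xi$. Its variance is at most a constant times

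$$
\|\zeta\|_\infty^2\|W\xi\|^2+\|\xi\|_\infty^2\|W\zeta\|^2+\|\zeta\|_\infty^2\|\xi\|_\infty^2\|W\|_F^2\le T^{-1+o(1)}.
$$

The same calculation applies with either $D$ replaced by $I-D$. There are $T^{o(1)}$ cells, so Chebyshev's inequality gives, whp,

$$
PDP\simeq pP,\qquad QWQ\simeq PWP. \tag{7}
$$

We restrict all expectations below to this event. By (A1), we may also replace $B$ by $\Pi B\Pi^\top$, with $\Pi$ uniform within groups. Lemma 1 then applies to $AD$ and $BD$.

*Growth of the signal.* Let $W_j=BD$ for odd $j$ and $W_j=AD$ for even $j$. Put $x_j=W_j\cdots W_1\phi$ and $\bar x_j=\overline W_j\cdots\overline W_1\phi$. Equation (7) and (A3) give

$$
\bar x_j\simeq\lambda_j\psi\quad(j\text{ odd}),\qquad \bar x_j\simeq\lambda_j\phi\quad(j\text{ even}).
$$

Here $\lambda_0=1$, and the successive ratios of the $\lambda_j$ alternate between $p\beta_T$ and $p\alpha_T$. In particular, $|\lambda_{2k}|\to\infty$. Summing Lemma 1(a) over a basis of group-constant vectors shows that $Qx_{2k}\simeq\lambda_{2k}\phi$ whp.

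*Growth of the noise.* For a diagonal matrix $\Delta$ that is constant on groups, define

$$
\mathcal N_j(\Delta)=\mathbb E_\Pi\,(x_j-\bar x_j)^\top\Delta(x_j-\bar x_j)\simeq\mathbb E_\Pi\,x_j^\top\Delta x_j-\bar x_j^\top\Delta\bar x_j.
$$

The second relation follows from Lemma 1(a). Take $(\Delta,r)$ to be $(D,p)$ or $(I-D,1-p)$, and decompose

$$
W_j^\top\Delta W_j=\Delta'+\Delta''+W'.
$$

Here $\Delta'$ is the group average of the diagonal, $\Delta''$ is the rest of the diagonal, and $W'$ is the off-diagonal part. Lemma 1(b) gives $\mathbb E_\Pi\,x_{j-1}^\top\Delta''x_{j-1}\simeq0=\bar x_{j-1}^\top\Delta''\bar x_{j-1}$. Lemma 1(a), applied to a product of length $2j-1$, gives $\mathbb E_\Pi\,x_{j-1}^\top W'x_{j-1}\simeq\bar x_{j-1}^\top W'\bar x_{j-1}$. Therefore

$$
\mathcal N_j(\Delta)\simeq\mathcal N_{j-1}(\Delta')+\|\Delta W_j\bar x_{j-1}\|^2-\|\Delta\bar x_j\|^2. \tag{8}
$$

By Eq. (7) and (A2), $\Delta'\preceq(r+o(1))D$ and $\|\Delta\bar x_j\|^2\simeq r\lambda_j^2$. Since $A$ has zero diagonal, averaging over all splits gives

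$$
\begin{aligned}
\mathbb E\|\Delta AD\psi\|^2&=r\Big[p^2\|A\psi\|^2+p(1-p)\sum_t\psi_t^2(A^2)_{tt}\Big]\\
&\le r\big[p^2(\alpha^2+\kappa_X)+p(1-p)\big]+o(1).
\end{aligned}
$$

Put $n_j=\mathbb E\,\mathcal N_j(D)/(p\lambda_j^2)$. For even $j$, Eq. (8) becomes

$$
\frac{\mathbb E\,\mathcal N_j(\Delta)}{r\lambda_j^2}\le(1+o(1))\,\frac{n_{j-1}+1-p+p\kappa_X}{p\alpha^2}, \tag{9}
$$

uniformly in $j$. For odd $j$, the same holds with $\beta$ and $\kappa_Y$. Two steps of this recursion form an increasing affine map of slope $(p\alpha\beta)^{-2}+o(1)<1$, and $n_0=0$. Hence the left side of Eq. (9) is at most $w_X+o(1)$ for all even $j\le2k$.

*Whitening and shrinking preserve the signal.* Define

$$
z_X=\frac{(I+F_X^\top F_X)^{1/2}\phi}{\lambda_{2k}\sqrt{1-p}},\qquad\text{so that}\qquad U_X^0z_X=\frac{(I-D)x_{2k}}{\lambda_{2k}\sqrt{1-p}}.
$$

Since $|\lambda_{2k}|\to\infty$, we have $\|z_X\|^2=\|U_X^0z_X\|^2+o(1)$. The previous two steps give

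$$
\mathbb E\|z_X\|^2\le1+w_X+o(1),\qquad QU_X^0z_X=\phi_H+o_P(1). \tag{10}
$$

We next bound the number of shrunken rows. By Lemma 1(c), Eq. (7), and (A2), the average squared row norm of $F_X$ in a held-out group has expectation at most $(p+o(1))^{2k}+T^{-1/2+o(1)}$.

Composing $\Pi$ with a transposition changes $F_X$ by a matrix of rank $O(k)$ and norm $T^{o(1)}$. It therefore changes the sum of these squared row norms by at most $T^{o(1)}$. The martingale that reveals $\Pi$ one value at a time has increments of at most this size, so the sum has variance at most $T^{1+o(1)}$. By Chebyshev's inequality, whp the average is at most $p^k$ in every held-out group.

Rows of $U_X^0$ are no longer than those of $F_X$. The fraction of shrunken rows in each group is thus at most $p^k\eta^{-6}\to0$. By the Cauchy–Schwarz inequality within groups, shrinking changes $QU_X^0$ by $o(1)$ in operator norm. Centering commutes with $Q$ and changes $\phi_H$ by $o(1)$. Defining $z_Y$ symmetrically, we obtain

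$$
QU_Xz_X=\phi_H+o_P(1),\qquad QU_Yz_Y=\psi_H+o_P(1). \tag{11}
$$

*Outliers and overlaps.* Equations (6), (10), and (11) give $z_X^\top Cz_Y=\rho+o_P(1)$. Since $\|z_X\|$ and $\|z_Y\|$ are bounded in probability, $\|C\|$ is nonvanishing.

Let $z_X^+$ be the projection of $z_X$ onto the left singular vectors of the outliers. The other singular values are at most $\eta$, so

$$
(U_Xz_X^+)\cdot\psi_H=(z_X^+)^\top Cz_Y+o_P(1)=z_X^\top Cz_Y+o_P(1)=\rho+o_P(1).
$$

The vector $U_Xz_X^+$ lies in $E_X$ and has norm at most $\|z_X\|$. Hence $\sqrt{m_X}\,\|z_X\|\ge|\rho|-o_P(1)$, and $m_X$ is nonvanishing. Equation (4) follows from Eq. (10) and the Cauchy–Schwarz inequality. The argument for $m_Y$ is the same.

*Negligible perturbations.* A negligible change of the kernels changes $F_X$ and $F_Y$ negligibly. The same holds for $U^0$, because $\|(I+S)^{-1/2}-(I+S')^{-1/2}\|\le\frac12\|S-S'\|$ for $S,S'\succeq0$. The shrinking factors are $\eta^{-3}$-Lipschitz in the row norms, so $U_X$ and $U_Y$ also change negligibly. Thus Eq. (6) persists with bound $\eta$, and Eq. (11) persists with the same $z_X,z_Y$. The conclusions follow as before. ∎

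### C. Independent samples with arbitrary distributions

Let the triples $(u_t,x_t,y_t)$ be independent and identically distributed. The latent variable $u$ has a fixed finite distribution. The observations $x$ and $y$ take values in arbitrary spaces, are independent given $u$, and have laws that may depend on $T$.

Take symmetric similarity functions $h_X,h_Y$ that satisfy, for two independent samples,

$$
\mathbb E[h_X(x,x')\mid u,u']=\mu_Xf(u)f(u'),\qquad \mathbb E[h_Y(y,y')\mid u,u']=\mu_Yg(u)g(u').
$$

Here $f$ and $g$ have zero mean, unit variance, and correlation $\rho$. For binary $u$, every centered similarity function has this form. Put

$$
\sigma_X^2=\max_u\mathbb E[h_X^2\mid u],\qquad T_X=\frac{\sigma_X^2}{\mu_X^2},\qquad A_{st}=\frac{h_X(x_s,x_t)}{\sigma_X\sqrt T}\quad(s\ne t),
$$

with $A_{tt}=0$, and define $T_Y$ and $B$ likewise.

**Corollary 2.** *Suppose that $T/T_X$ and $T/T_Y$ converge. Suppose also that $\|A\|$ and $\|B\|$ are whp bounded by a constant and have bounded fourth moments. Then the conclusions of Theorem 1 hold if, for some fixed $\epsilon>0$,*

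$$
T\ge(1+\epsilon)\,\rho^{-2}\sqrt{T_XT_Y}. \tag{12}
$$

*Proof.* Condition on the latent values, so that (A1) holds. Resampling one observation changes one row and column of $A$. By the Efron–Stein inequality, $\zeta^\top A\xi$ and $\zeta^\top(A\circ A)\xi$ have variance $O(1/T)$ for normalized cell indicators $\zeta,\xi$. Computing their means gives (A2) and $PAP\simeq\pm\sqrt{T/T_X}\,\phi\phi^\top$, where $\phi$ is the centered and normalized vector of values $f(u_t)$. The same applies to $B$. Thus (A3) holds with $|\alpha\beta|=\lim\rho^2T/\sqrt{T_XT_Y}$. ∎

For example, let $x=af(u)v_x+\text{noise}$, where $v_x$ is a unit vector and $N_X=O(T)$. Let the noise be any centered sub-Gaussian vector independent of $u$, with covariance $\Sigma_X$ and $\operatorname{tr}\Sigma_X^2$ of order $T$. Its coordinates may be dependent. The ordinary inner product gives $T_X\sim\operatorname{tr}\Sigma_X^2/a^4$.

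For white noise, $T_X$ is the sample size at the BBP transition. When $\rho=1$, Eq. (12) then says that the *geometric mean* of the two individual sample sizes suffices, whereas separate analyses need their maximum. In terms of the BBP signal strengths, this reads $ab>a_{\rm crit}b_{\rm crit}$. Reference [3] obtained a product rule of this form in a limiting case of model (2).

## IV. Comparing with self, joint, and cross covariances in the Gaussian models

Kernels that use the whole data matrix do better than pairwise ones. In models (1) and (2), let $a,b>0$, and draw $v_x\sim\mathcal N(0,I/N_X)$ and $v_y\sim\mathcal N(0,I/N_Y)$ independently. Define

$$
e_X=\begin{cases}a^2&\text{in model (1)},\\ a^2-q_X&\text{in model (2)},\end{cases}\qquad s_X=\frac{e_X^2}{q_X},
$$

and likewise for $Y$. Appendix C constructs, for each $n$, a polynomial kernel with

$$
\alpha^2=s_X+s_X^2+\dots+s_X^n. \tag{13}
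$$

For $s_X,s_Y<1$ and large $n$, criterion (3) becomes $s_Xs_Y>(1-s_X)(1-s_Y)$, or $s_X+s_Y>1$.

**Theorem 3.** *In either model, if $s_X+s_Y>1$, a polynomial-time method gives unit vectors with nonvanishing overlaps with both $v_x$ and $v_y$. If $s_X+s_Y<1$, the overlap of every estimator with either direction tends to zero in probability.*

The proof is in Appendix C. For model (1), this is the known threshold [5, 6, 8]. When the two latent variables have correlation $\rho$, the same kernels give $\rho^4s_Xs_Y>(1-s_X)(1-s_Y)$, which is the threshold of Refs. [7, 8].

For the additive spike model, the result appears to be new. Recovery is impossible inside the ellipse

$$
\frac{(a^2-q_X)^2}{q_X}+\frac{(b^2-q_Y)^2}{q_Y}=1 \tag{14}
$$

in the $(a^2,b^2)$ plane, and possible everywhere outside it. The success regions found in Ref. [3] are:

- self covariances: $e_X>\sqrt{q_X}$ and $e_Y>\sqrt{q_Y}$;
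- joint covariance: $e_X+e_Y>\sqrt{q_X+q_Y}$;
- cross covariance: $ab>\theta_{\rm crit}$.

Each region is convex in $(a^2,b^2)$ and avoids the interior of the ellipse, so its closure touches the ellipse in at most one point. Near every other point of the ellipse, there are recoverable signals that all three methods miss.

When $q_X+q_Y>1$, the origin also lies outside the ellipse. Very weak spikes are then recoverable in the additive model, which has no counterpart in the latent feature model.

The converse in Theorem 3 shows that the constant in Eq. (3) is optimal. As $s_X+s_Y$ increases to 1, the kernels (13) have $|\alpha\beta|$ arbitrarily close to 1, while recovery remains impossible.

Finally, the two variables need not be of the same kind. Let $X$ follow model (1), and let $Y$ be any variable for which the pair satisfies (A1)–(A3) with $\psi=\phi$ and $\beta\neq0$. Equations (3) and (13) give recovery when

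$$
a^4>\frac{q_X}{1+\beta^2}.
$$

Any such second variable therefore strictly lowers the threshold below the BBP value.

## V. Discussion

The benefit of analyzing two variables together does not depend on Gaussian noise or on linear responses. It follows from the fact that, given the latent values, the two sets of noise are paired at random. Alternating between two zero-diagonal kernels multiplies their signal strengths, while their noise accumulates only through mean squares. The method ends with a cross covariance of two sets of features, so it supports the suggestion in Ref. [3] that the advantage of cross covariances extends to nonlinear settings.

The result has limits. The constant in Eq. (3) is optimal over the class of models, but we do not claim that the criterion is necessary in each non-Gaussian model. Equation (4) is a lower bound on the overlap, evaluated on held-out samples. The kernels must be supplied, and learning the best ones from data remains open. Finally, the depth $k$ and the cutoffs were chosen for the asymptotic proof, and we have not tested them at practical sample sizes.

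## Appendix A: Calculation of moments of alternating products

We use the following bound [17]. Attach a $T\times T$ matrix to each edge of a connected multigraph, and sum the product of the corresponding entries over all labelings of the vertices. The absolute value of the sum is at most $T^{\max(1,L/2)}$ times the product of the operator norms. Here $L$ is the number of leaves in the tree of two-edge-connected components. For a graph with $v$ vertices, the exponent equals $v/2$ if $v=2$, and it is at most $(v-1)/2$ if $v\ge3$.

Now take a multigraph with $O(k)$ edges and $v$ vertices, none isolated, whose matrices have zero diagonals and norms $(\log T)^{O(1)}$. Call it a *matching* if every component has two vertices, allowing multiple edges. Prescribe a group for each vertex, and let $S$ be the sum over *injective* labelings that respect the groups.

The group restrictions can be absorbed into the matrices. Möbius inversion writes $S$ as the sum without the injectivity constraint, plus sums for graphs with some vertices identified. The coefficients have total size $k^{O(k)}$. A graph with a loop contributes zero, and every other identified graph has at most $v-1$ vertices. This has three consequences:

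- $|S|\le T^{v/2+o(1)}$ always.
- $|S|\le T^{(v-1)/2+o(1)}$ unless the graph is a matching.
- Dropping injectivity changes $S$ by at most $T^{(v-1)/2+o(1)}$.

To prove Lemma 1, expand each expectation as a sum over one or two alternating walks. Sort the terms by which indices coincide and by the group of each index. There are $T^{o(1)}$ such patterns. Consider a pattern with $v$ distinct vertices, of which $v_g$ lie in group $g$. Apart from the weights at the ends of the walks, it contributes exactly

$$
\frac{S_XS_Y}{\prod_g|g|(|g|-1)\cdots(|g|-v_g+1)}. \tag{15}
$$

Here $S_X$ and $S_Y$ are the injective sums, over all $v$ vertices, for the edges of each type. The denominator is $T^{v+o(1)}$.

Call a vertex a *dead end* if it meets edges of only one type. Only endpoints of walks can form dead ends. A dead end is isolated in one of the two graphs, where it contributes at most $T$ instead of $T^{1/2}$. With $d$ dead ends, expression (15) is therefore at most $T^{d/2+o(1)}$. It is smaller by a factor $T^{-1/2}$ unless the edges of each type form a matching.

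Suppose both types form matchings. A component that contains a dead end is then a simple path whose links alternate in type. An alternating walk started at the dead end must follow this path without turning back.

*Part (a).* Each endpoint carries an entry of $\xi$ or $\zeta$, of size at most $T^{-1/2+o(1)}$. For the first moment, a pattern can exceed the stated error only if $d=2$ and both types form matchings. The walk then has no repeated vertex. Dropping injectivity replaces each entry by its block mean and gives $\zeta^\top\overline W_m\cdots\overline W_1\xi$.

For the second moment, we need $d=4$ and two matchings. Each walk then traverses a whole component. The four endpoints are distinct, so the two walks are disjoint. These patterns give the square of the same expression, which proves (a).

*Part (c).* The two walks share both endpoints, and the prefactor is $1/T$. We need $d=2$ and two matchings, so the walks coincide and have no repeated vertex. Every edge is doubled, and dropping injectivity gives the block means of the squared entries.

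*Part (b).* The two walks end at a common vertex $o$, which carries $\Delta$. Their starting weights total at most $T^{-1+o(1)}$. By the symmetry of expression (15), we may take $\Delta$ to have type $X$.

If $o$ meets an edge of type $X$, absorb $\Delta$ into that edge. A contributing pattern then needs two matchings and two distinct starting points. This is impossible, because with two matchings the walks coincide when traced back from $o$.

Otherwise, sum over the label of $o$ first in $S_X$. Since $\Delta$ sums to zero on each group, the result is minus the sum of its entries at the $O(k)$ other labels in that group. These entries can be absorbed as vertex weights, so the bound on $S_X$ improves by a factor $T^{-1+o(1)}$. As $d\le3$, the contribution is at most $T^{3/2-1-1+o(1)}$. ∎

## Appendix B: Sampling noise in the held-out cross covariance

We prove Lemma 2. Write $x_t$ and $y_t$ for the rows of $U$ and $\Pi V$, so that $U^\top\Pi V=\sum_tx_ty_t^\top$. Its mean is $U^\top QV$. Reveal the permutation one value at a time. The Doob martingale has increments

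$$
d_t=(x_t-\bar x_{>t})(y_t-\bar y_{\ge t})^\top,
$$

where a bar denotes the average over the indicated indices in the group of $t$. The last index of each group has zero increment.

Let $h_t$ be the $t$th coordinate vector minus the average of the later coordinate vectors in its group. These vectors are mutually orthogonal, with squared norms at most 2. The first factor of $d_t$ is $U^\top h_t$, and the second is $(\Pi V)^\top h_t$ times a number in $[0,1]$. Both factors have norm at most $2\ell$. Hence, for every permutation,

$$
\|d_t\|\le4\ell^2,\qquad \sum_td_td_t^\top\preceq8\ell^2I,\qquad \sum_td_t^\top d_t\preceq8\ell^2I.
$$

We follow the supermartingale argument of Ref. [19]. Put

$$
Z_t=\frac1{8\ell}\begin{pmatrix}0&d_t\\ d_t^\top&0\end{pmatrix},
$$

so that $\|Z_t\|\le1/2$ and $\sum_tZ_t^2\preceq I/8$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, the conditional expectation of $e^{Z_t-Z_t^2}$ is at most $I$.

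Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ for fixed symmetric $H$ and random symmetric $Z$. Applying it successively yields

$$
\mathbb E\operatorname{tr}\exp\sum_t(Z_t-Z_t^2)\le2T.
$$

The trace is at least $\exp\big(\|\sum_td_t\|/(8\ell)-1/8\big)$. Markov's inequality completes the proof. ∎

## Appendix C: Thresholds in the additive spike and latent feature models

*A common form.* In model (1), divide the data by $\sqrt T$, condition on the length of the latent vector, and write $u$ for its direction.

In model (2), factor $\mathbf C_Z=\mathbf Z^\top\mathbf Z$, where $\mathbf Z$ has $T+1$ rows, and multiply $\mathbf Z$ on the left by an independent Haar orthogonal matrix. One such factor is $\mathbf R_Z/\sqrt T$ with the extra row $z^\top$, and any two factors differ by an orthogonal matrix. Jointly with the signal directions, the resulting $X$ block therefore has the law of

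$$
a\,uv_x^\top+(I-uu^\top)\mathbf R/\sqrt T,
$$

where $u$ is uniform on the sphere and $\mathbf R$ is standard Gaussian. The $Y$ block has the same form, with the same $u$. No information is gained or lost. Renaming $T+1$ as $T$ changes the scale by a factor $1+o(1)$.

In both models, the columns are now independent given $u$. Those of $\mathbf X$ have law

$$
\mathcal N\big(0,(I+\theta_Xuu^\top)/T\big),\qquad \theta_X\to e_X/q_X>-1,
$$

and similarly for $\mathbf Y$. For such spikes of either sign, the quantity $q_X\theta_X^2+q_Y\theta_Y^2$ is the analogue of the weak-recovery parameter of Ref. [20]. We drop the subscripts when treating one variable.

*The kernels.* Let $G=\mathbf X\mathbf X^\top$. Let $\mu$ be its limiting eigenvalue distribution and $\nu$ its limiting spectral measure at $u$, with Stieltjes transforms $\mathfrak g_\mu$ and $\mathfrak g_\nu$. The Marchenko–Pastur equation is $z\mathfrak g_\mu+1/\mathfrak g_\mu=z+1-q$.

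In a basis that starts with $u$, let $y^\top$ be the first row of $\mathbf X$ and $R$ the remaining rows. The Schur complement formula gives

$$
[u^\top(z-G)^{-1}u]^{-1}=z-z\,y^\top(z-R^\top R)^{-1}y.
$$

The vector $y$ is isotropic Gaussian and independent of $R$, so the limit of the last quadratic form is proportional to $1+\theta$. Comparison with $\theta=0$ gives $1/\mathfrak g_\nu=(1+\theta)/\mathfrak g_\mu-\theta z$. With the Marchenko–Pastur equation, this becomes

$$
[(1+e)(q+e)-ez]\,\mathfrak g_\nu=(q+e)\mathfrak g_\mu-e.
$$

Equivalently,

$$
[(1+e)(q+e)-ex]\,\nu(dx)=(q+e)\,\mu(dx). \tag{16}
$$

The monic orthogonal polynomials of $\mu$ are $\pi_0=1$, $\pi_1=x-q$, and $\pi_{j+1}=(x-1-q)\pi_j-q\pi_{j-1}$, with squared norms $q^j$. Put $c_j=\int\pi_j\,d\nu$, so that $c_0=1$ and $c_1=e$. For $j\ge1$, Eq. (16) gives

$$
(1+e)(q+e)c_j=e\,[c_{j+1}+(1+q)c_j+qc_{j-1}].
$$

For $e\ne0$, it follows that $c_j=e^j$. Thus the polynomial $g=\sum_{j=1}^n(e/q)^j\pi_j$ satisfies $\int g\,d\mu=0$ and $\int g\,d\nu=\int g^2d\mu=\alpha^2$, with $\alpha$ as in Eq. (13). We take

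$$
A=\alpha^{-1}\big[g(G)-T^{-1}\operatorname{tr}g(G)\,I\big].
$$

This kernel has zero trace and, whp, bounded norm. It satisfies $u^\top Au\to\alpha$ and $T^{-1}\operatorname{tr}A^2\to1$.

*Checking the assumptions.* Sort the entries of $u$ into $K=\lfloor e^{\sqrt{\log T}}/2\rfloor$ consecutive cells of nearly equal size. Whp,

$$
\|u-Pu\|^2\le\lceil T/K\rceil\,(\max_tu_t-\min_tu_t)^2=O(K^{-1}\log T).
$$

Let $\phi=\psi$ be $Pu$, centered and normalized. Then $\phi\simeq u$, so some rotation $O\simeq I$ maps $u$ to $\phi$.

Given $u$, the matrices $OAO^\top$ and $OBO^\top$ are independent. Their laws are invariant under all orthogonal maps that fix $\phi$, which gives (A1). By this invariance and concentration on the sphere, whp their diagonal entries are at most $T^{-1/2+o(1)}$ and their squared row norms are $1+o(1)$. For the same reason, $P(OAO^\top)P\simeq\alpha_T\phi\phi^\top$, and likewise for $B$. Deleting the diagonals is a negligible change, after which (A2) and (A3) hold.

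For two latent variables with correlation $\rho$, sort by the first and then by the second, and rotate each kernel separately. The strengths in (A3) are then each multiplied by $\rho$.

*Recovery when $s_X+s_Y>1$.* Reserve a small fraction of the columns of each variable, so that the inequality still holds for the rest. If one of $s_X,s_Y$ vanishes, use the two halves of the other variable's remaining columns as the pair. For large fixed $n$, we have $|\alpha\beta|>1$. Theorem 1 then gives a subspace $E$, of dimension less than $K$, such that $\bar u=\mathrm{Proj}_Eu$ has nonvanishing norm.

Given $u$, the reserved columns are independent of $E$. Take those of a variable with $\theta\neq0$ and project them onto $E$. Since $\dim E=o(T)$, their sample covariance, multiplied by $T$, equals $I+\theta\bar u\bar u^\top+o_P(1)$ in operator norm. The eigenvector $\hat u$ whose eigenvalue is farthest from 1 has nonvanishing overlap with $u$.

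Let $\mathbf X'$ be the reserved block of $\mathbf X$, and $v'$ the corresponding part of $v_x$. The vector $\mathbf X'^\top\hat u$ has bounded norm, and

$$
v'\cdot\mathbf X'^\top\hat u=a\|v'\|^2(u\cdot\hat u)+o_P(1).
$$

Indeed, the noise in $\mathbf X'v'$ is Gaussian with covariance $O(1/T)$, so its projection onto $E$ vanishes. Padding $\mathbf X'^\top\hat u$ with zeros and normalizing gives the estimator of $v_x$. The same construction works for $v_y$.

*Impossibility when $s_X+s_Y<1$.* We use a second moment with conditioning on the noise, following Ref. [21]. Let $L_w$ be the likelihood ratio of latent direction $w$ against pure noise, and let $L$ be its average over $w$. Let $\mathcal G_w$ be the event that $T\|\mathbf X^\top w\|^2/N_X$ is within $T^{-1/4}$ of $1+\theta_X$, and likewise for $\mathbf Y$.

Draw $u'$ from the posterior. Both $\mathcal G_u$ and $\mathcal G_{u'}$ hold whp, and $\Pr(L<1/T)\le1/T$. Therefore

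$$
\Pr(|u\cdot u'|>\epsilon)\le o(1)+T\,\mathbb E_{w,w'}\Big[\mathbf 1_{|r|>\epsilon}\,\mathbb E_0\big(L_wL_{w'}\mathbf 1_{\mathcal G_w\cap\mathcal G_{w'}}\big)\Big]. \tag{17}
$$

Here $w,w'$ are independent and uniform, $r=w\cdot w'$, and $\mathbb E_0$ is the expectation under pure noise.

The inner expectation factors over the two variables. For a variable with $N$ columns and spike parameter $t$, its unrestricted value is $(1-t^2r^2)^{-N/2}$, provided $|tr|<1$. If $-1<\theta\le0$, Bernoulli's inequality bounds this value at $t=\theta$ by $(1-r^2)^{-N\theta^2/2}$.

If $\theta>0$, choose $t\in(0,\theta]$ with $t=\theta(1-x)$, where $x=t^2r^2$. Put $y=(\theta-t)/(1+t)$, so that $0\le y\le\theta tr^2$. On $\mathcal G_w$, the logarithms of the likelihood ratios with parameters $\theta$ and $t$ differ by

$$
\tfrac N2[y-\log(1+y)]+o(T)\le\tfrac N4y^2+o(T),
$$

uniformly in $r$. Up to $o(T)$, the logarithm of the restricted expectation is then at most

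$$
\frac N2\Big[y^2+\frac{x}{1-x}\Big]\le\frac N2\big[\theta^2r^2x+\theta^2r^2(1-x)\big]=\frac N2\theta^2r^2.
$$

In both cases, the factor is at most $e^{o(T)}(1-r^2)^{-N\theta^2/2}$. The density of $r$ is $O(\sqrt T)(1-r^2)^{(T-3)/2}$, and $N\theta^2/T\to s$. When $s_X+s_Y<1$, the last term of Eq. (17) is exponentially small.

It follows that $\mathbb E\big\|\mathbb E[uu^\top\mid\text{data}]\big\|_F^2=\mathbb E(u\cdot u')^2\to0$. Hence every bounded vector computed from the data has vanishing overlap with $u$. Given $u$ and the data, $v_x$ is Gaussian with covariance at most $I/N_X$ and mean $c\,\mathbf X^\top u$, for a bounded scalar $c$. Any unit estimator $\hat v$ therefore satisfies

$$
\hat v\cdot v_x=c\,u\cdot\mathbf X\hat v+o_P(1)\to0,
$$

and the same holds for $v_y$. ∎

Below the threshold, no subspace of dimension $o(T)$ computed from the data can have nonvanishing overlap with $u$ either. Otherwise, adding a small fraction of extra columns would keep $s_X+s_Y<1$ and would produce an informative $\hat u$, as above.
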